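# A three-dimensional incrementally exponentially stable system that no uniform change of coordinates makes contracting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a smooth, autonomous, globally Lipschitz system on $\mathbb R^3$ that is globally incrementally exponentially stable but is not contracting in any norm after any uniform change of coordinates. Here "uniform" means a time-invariant homeomorphism of $\mathbb R^3$ that is uniformly continuous together with its inverse. For every $K$, the system can be chosen so that its overshoot exceeds $K$ in all such coordinates. In particular, a uniformly bounded contraction metric cannot always be chosen flat. We also show that a $\mathcal C^1$ autonomous subsystem obeys a global small-gain theorem for additive Lipschitz couplings exactly when it is contracting in some norm. For our system, no bi-Lipschitz $\mathcal C^2$ change of variables makes such a theorem available.

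## I. Introduction

A system
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
is incrementally exponentially stable (IES) if the distance between any two solutions decays exponentially, up to a constant overshoot [1], [2]. Two tests for this property are in common use. The first goes back to Demidovich and asks that a matrix measure of the Jacobian be uniformly negative [3], [4]. The second [2], [5] looks for a state-dependent metric $V(x,\delta x)=\delta x^\top P(x)\delta x$ such that
$$\underline c\,I\preceq P(x)\preceq \bar c\,I,\qquad \dot V\le-2\alpha V \tag{2}$$
along (1) and its displacement dynamics, where $\underline c,\bar c,\alpha>0$. The second test is also necessary when $f$ has bounded derivatives [6]; see [7] for a converse in terms of Finsler functions.

Arkhis and Efimov [8] applied the second approach to weak feedback interconnections. They obtained IES on compact connected forward invariant sets and, under further hypotheses, a global estimate whose overshoot depends on the initial conditions. They also observed that a scalar subsystem of the FitzHugh–Nagumo model passes the second test and fails the first. In that example, however, the substitution $z=\int_0^x\sqrt{P}$ makes the Jacobian uniformly negative. In higher dimensions a given metric need not come from a change of variables [5], but a system has many contraction metrics. This raises the question of whether the second test is only the first one written in other coordinates.

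Positive answers are known when global uniformity is not required. A complete system with a globally asymptotically stable equilibrium is topologically conjugate to $\dot z=-z$ [9], [10]. This holds whether or not the system is IES, because the conjugacy may distort distances without bound. On compact sets, Yi and Manchester [11] obtain $\mathcal C^1$ linearizing maps for autonomous contracting systems. To our knowledge, the question has not been answered for global coordinates that respect distances uniformly.

In this paper we show that the answer is negative in $\mathbb R^3$, even if all derivatives of $f$ are bounded. In our example, the sphere of trajectories is stirred by a hyperbolic map while it shrinks, and a trajectory is delayed each time it meets a fine array of small squares. In coordinates with small overshoot, neighboring trajectories have comparable travel times. Since round spheres have limited area, slow trajectories can then be separated from fast ones by short curves. We prove that such curves cannot resolve the array. We then draw the consequences for small-gain analysis, and give a polynomial planar example for the Euclidean norm.

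**Notation**

- $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\mathbb S^2$ is the unit sphere of $\mathbb R^3$.
- $\phi_t$ is the flow of (1), and $J_f$ is the Jacobian of $f$.
- $\mathbb T=\mathbb R^2/\mathbb Z^2$, with Lebesgue probability measure $\operatorname{mes}$.
- $\mathcal H^1$ is the one-dimensional Hausdorff measure.

## II. Preliminaries

### A. Incremental exponential stability

**Definition 1.** A forward complete $\mathcal C^1$ system (1) is *globally IES* if there are $\bar K\ge1$ and $\alpha>0$ such that
$$|\phi_t(x)-\phi_t(x')|\le \bar Ke^{-\alpha t}|x-x'|\qquad\text{for all }x,x'\in\mathbb R^n,\ t\ge0.$$
It is *contracting in a norm* $\|\cdot\|$ if this holds for $\|\cdot\|$ with $\bar K=1$. Equivalently, the associated matrix measure of $J_f(x)$ is at most $-\alpha$ for all $x$ [4].

**Definition 2.** A *uniform change of coordinates* is a homeomorphism $h$ of $\mathbb R^n$ such that $h$ and $h^{-1}$ are uniformly continuous.

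This class contains every diffeomorphism with $Dh$ and $Dh^{-1}$ bounded.

**Lemma 1.** *Let $h$ be a uniform change of coordinates and let $R_k\to\infty$. A subsequence of $h(R_k\,\cdot)/R_k$ converges locally uniformly to a bi-Lipschitz homeomorphism $H$ of $\mathbb R^n$ with $H(0)=0$.*

*Proof.* Subdividing segments gives $L\ge 1$ with
$$|x-x'|/L-1\le|h(x)-h(x')|\le L|x-x'|+L.$$
Rescaling divides the additive constants by $R_k$, so a diagonal argument gives an $L$-bi-Lipschitz limit fixing $0$. Its image is closed, and it is open by invariance of domain. ∎

### B. A hyperbolic map of the sphere

Fix
$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\quad \lambda=3+2\sqrt2,\quad \varepsilon=10^{-3},\quad \lambda_1=\lambda^{1+\varepsilon/2},\quad \kappa=\lambda^{1+\varepsilon}.$$
In suitable orthonormal coordinates, $A(u,v)=(\lambda u,v/\lambda)$. The matrix $A$ acts on $\mathbb T$ and on $Y=\mathbb T/\{\xi\sim-\xi\}$. The space $Y$ is a topological sphere with four *cone points*, the images of $\frac12\mathbb Z^2$. Subsets of $Y$ and functions on $Y$ are identified with their lifts to $\mathbb T$.

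For $p\in\mathbb Z$, let $e_p$ be the distance induced on $\mathbb T$, or on $Y$, by the norm $\max(\lambda^p|u|,\lambda^{-p}|v|)$. Let $Q_p(\xi,r)\subset\mathbb T$ be the closed $e_p$-ball of center $\xi$ and radius $r$. We call $p$ the *stage*. Note that $e_p(\xi,\xi')=e_0(A^p\xi,A^p\xi')<1$.

**Definition 3.** A path in $Y$ is *$p$-horizontal* if it is the projection of a planar path $\gamma$ such that, along $A^p\gamma$, the oscillation of $u$ is at least $4$ and that of $v$ is at most $1$. Exchanging $u$ and $v$ defines *$p$-vertical* paths.

**Lemma 2.**

1. *Every $p$-horizontal path meets every $p$-vertical path.*
2. *For $m\ge0$, a $p$-horizontal path is $(p+m)$-horizontal, and it contains $\lfloor\lambda^m\rfloor$ non-overlapping $(p+m)$-horizontal subpaths.*
3. *For $\xi\in\mathbb T$ and an integer $m\ge0$, there is $w\in\mathbb T$ with $e_0(w,\xi)\le\lambda^{-m}$ and $e_p(w,0)\le2\lambda^{m-|p|}$ for all $p$.*

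*Proof.* 1) After applying $A^p$, the paths have subpaths that cross a $4\times1$ rectangle and a $1\times4$ rectangle lengthwise. A lattice translation brings the two centers within distance less than $1$. The rectangles then form a cross, so the paths meet.

2) The map $A^m$ multiplies the oscillation of $u$ by $\lambda^m$ and does not increase that of $v$.

3) Since $e_{\pm m}<1$, the point $\xi$ has lifts $(u',v')$ and $(u'',v'')$ with $|u'|,|v''|\le\lambda^{-m}$ and $|v'|,|u''|\le\lambda^m$. Put $w=\xi-(u',v'')$. It has the lifts $(0,v'-v'')$ and $(u''-u',0)$, which give the bound for $p\ge0$ and $p\le0$, respectively. ∎

The next lemma is Katok's slow-down construction [12], with a bound on the derivative. The injectivity argument uses a quadratic form in the manner of Lewowicz [13].

**Lemma 3.** *There are an orientation-preserving $\mathcal C^\infty$ diffeomorphism $\Psi$ of $\mathbb S^2$ and a homeomorphism $\Theta:Y\to\mathbb S^2$ such that $\Psi\circ\Theta=\Theta\circ A$ and $|D\Psi^j|\le \mathrm{const}\cdot\lambda_1^j$ for all $j\ge0$.*

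*Proof.* Take a smooth nondecreasing $\chi:[0,\infty)\to[0,1]$ that vanishes to infinite order at $0$, is positive elsewhere, equals $1$ for $r\ge1/30$, and satisfies $r\chi'(r)\le\varepsilon/2$. A smooth step function composed with a small power of $30r$ has these properties. Consider the planar field
$$Z(u,v)=\chi(|(u,v)|)\,\ln\lambda\,(u,-v).$$
Its time-one map $Z_1$ equals $A$ outside the disc of radius $\lambda/30<1/4$. Place a copy of $A^{-1}Z_1$ around each point of $\frac12\mathbb Z^2$ and compose with $A$. This gives an odd diffeomorphism $\tilde\Psi$ of the plane with $\tilde\Psi-A$ periodic. Since $|DZ|\le(1+\varepsilon/2)\ln\lambda$, we have $|D\tilde\Psi|\le\lambda_1$.

By Franks' theorem [14], for each $\xi\in\mathbb R^2$ there is a unique $\Pi(\xi)$ with $\sup_{j\in\mathbb Z}|\tilde\Psi^j(\xi)-A^j\Pi(\xi)|<\infty$, and $\Pi-\mathrm{id}$ is continuous and periodic. Hence $\Pi$ is onto and odd, and $\Pi\circ\tilde\Psi=A\circ\Pi$.

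We show that $\Pi$ is injective. Let $q(u,v)=u^2-v^2$. The variational equation of $Z$ gives $\frac{d}{dt}q(w)\ge2\chi\ln\lambda\,|w|^2$. Therefore
$$q(D\tilde\Psi(\xi)w)-q(w)\ge b(\xi)|w|^2,$$
where $b\ge0$ is continuous, periodic, and positive off $\frac12\mathbb Z^2$. Suppose that $\Pi(\xi)=\Pi(\xi')$ with $\xi\ne\xi'$ and $q(\xi-\xi')\ge0$. The case $q(\xi-\xi')<0$ is symmetric, using $\tilde\Psi^{-1}$.

The curves $\gamma_j=\tilde\Psi^j([\xi,\xi'])$, $j\ge0$, are $1$-Lipschitz graphs over the $u$-axis. Their endpoints stay at bounded distance, so their lengths are bounded. The numbers $I_j=\int\sqrt{q(\gamma_j')}$ do not exceed these lengths, and $I_{j+1}-I_j\ge\mathrm{const}\int_{\gamma_j}b$ with a positive constant. Thus the graphs with $j\ge1$ have length at least $I_1>0$. A fixed part of that length lies outside small discs around $\frac12\mathbb Z^2$, so $\int_{\gamma_j}b$ is bounded away from zero. Then $I_j\to\infty$, a contradiction.

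Finally, give $Y$ the fl at charts away from the cone points and the charts $w\mapsto w^2/|w|$, $w=u+\mathrm iv$, at those points. This surface is diffeomorphic to $\mathbb S^2$, and its fl at metric is comparable to the round one. In a cone chart, $Z$ is $\chi$ times a field that is homogeneous of degree one and smooth off the origin, so it is $\mathcal C^\infty$. Hence $\tilde\Psi$ induces the required $\Psi$, and $\Pi^{-1}$ induces $\Theta$. ∎

### C. Facts about curves

We use four classical results.

- **(F1)** If $F$ is $1$-Lipschitz on a round sphere of radius $r$, then $\int\mathcal H^1(F^{-1}(\varrho))\,d\varrho\le4\pi r^2$ [15].
- **(F2)** If a continuous function on a compact interval takes the value $\varrho$ exactly $n(\varrho)$ times, then $\int n(\varrho)\,d\varrho$ is its total variation [15].
- **(F3)** A compact connected metric space of finite $\mathcal H^1$-measure is arcwise connected. The length of a simple arc equals its $\mathcal H^1$-measure [16, Ch. 4].
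- **(F4)** If a closed subset of a topological $2$-sphere separates two points, then one of its components does [17, Ch. V].

## III. Problem statement

Let (1) be globally IES. We ask whether some uniform change of coordinates $z=h(x)$ makes it contracting in some norm. A weaker request is to bring the overshoot below a constant $K$ depending only on the dimension, with no decay required:
$$|h(\phi_t(x))-h(\phi_t(x'))|\le K|h(x)-h(x')|\qquad\forall x,x'\in\mathbb R^n,\ t\ge0. \tag{3}$$
To exclude obstructions caused by fast growth or poor regularity, we impose the following condition.

**Assumption 1.** The field $f$ is $\mathcal C^\infty$, and its derivatives of every positive order are bounded.

The question matters for the autonomous version of the interconnection studied in [8],
$$\dot x=f_1(x)+\rho_1g_1(y),\qquad \dot y=f_2(y)+\rho_2g_2(x),\qquad\rho_1,\rho_2\ge0. \tag{4}$$
We will see that contraction in a norm is exactly what a subsystem needs for small gains to guarantee global IES of (4).

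## IV. Main results

The first theorem shows that even the weaker request (3) cannot be met in dimension three. The second connects this fact to interconnections.

**Theorem 1.** *For every $K\ge1$ there is a globally IES system (1) on $\mathbb R^3$, satisfying Assumption 1, for which no uniform change of coordinates satisfies (3).*

*Proof.* The system depends on an integer $N$, which will be large in terms of $K$ only. The letter $C$ denotes constants that depend only on $K$. The letter $C'$ denotes constants that may also depend on the system and on the coordinates. Neither depends on an index, an orbit, or the horizon $T$ introduced below.

**Step 1: the system.** Let $M=\lceil\lambda^N\rceil$ and $G=(M^{-1}\mathbb Z/\mathbb Z)^2\subset\mathbb T$, so that $AG=G$. Put
$$S=\bigcup_{\xi\in G}Q_0(\xi,2\lambda^{-2N}),\qquad S^+=\bigcup_{\xi\in G}Q_0(\xi,3\lambda^{-2N}).$$
For large $N$, each union consists of $M^2$ disjoint squares, and $\operatorname{mes}S^+=o(N^{-2})$. Hence there is a smooth $\hat\tau:\mathbb S^2\to[1,\infty)$ such that $\tau=\hat\tau\circ\Theta$ satisfies
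$$\tau\ge N^2\ \text{ on }S^+,\qquad \int_{\mathbb T}\tau\le2. \tag{5}$$

Every orientation-preserving diffeomorphism of $\mathbb S^2$ is smoothly isotopic to the identity [18]. We can therefore choose a smooth field $X_s$ on $\mathbb S^2$, $1$-periodic in $s$ and supported in $s\in(\frac12,1)+\mathbb Z$, whose transition maps $\Psi_{s,s_0}$ satisfy $\Psi_{1,0}=\Psi$. Let $\beta\ge0$ be smooth, $1$-periodic and supported in $(0,\frac12)+\mathbb Z$, with $\int_0^1\beta=1$. In the coordinates $x=\kappa^{-s}\theta$, $\theta\in\mathbb S^2$, consider
$$\dot s=\frac1{a(s,\theta)},\qquad \dot\theta=X_s(\theta),\qquad a(s,\theta)=1+(\hat\tau(\theta)-1)\beta(s). \tag{6}$$
This defines a field $f_\infty$ with $f_\infty(0)=0$ and $f_\infty(\kappa x)=\kappa f_\infty(x)$. Let $f$ be obtained by setting $X_s=0$ and $\beta(s)=0$ for $s\ge0$. Then $f$ is smooth, linear on the unit ball, and equal to $f_\infty$ outside it. Thus Assumption 1 holds.

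For either field, $a=1$ wherever $X_s\ne0$. The solution from $(s_0,\theta_0)$ is therefore given by
$$\theta=\Psi_{s,s_0}(\theta_0),\qquad t=\int_{s_0}^sa\big(s',\Psi_{s',s_0}(\theta_0)\big)\,ds',$$
with the corresponding transition maps. By Lemma 3,
$$\left|\frac{\partial\Psi_{s,s_0}(\theta_0)}{\partial(s_0,\theta_0)}\right|\le C'\lambda_1^{s-s_0}\qquad(s\ge s_0). \tag{7}$$
Implicit differentiation gives the same bound for the derivative of $(s,\theta)$ at fixed $t$. Euclidean length is comparable to $\kappa^{-s}(|ds|+|d\theta|)$, so $|D\phi_t(x)|\le C'(\lambda_1/\kappa)^{s-s_0}$ for $x\neq0$. Since $s-s_0\ge t/\max a$ and $\lambda_1<\kappa$, the system is globally IES.

**Step 2: travel times.** Suppose that $h$ satisfies (3). Apply Lemma 1 with $R_k=\kappa^k$, and let $H$ be the limit, with bi-Lipschitz constant $L$. Let $\phi^\infty$ be the flow of $f_\infty$. For fixed $x$ and $t\ge0$, we have $\phi_t(\kappa^kx)=\kappa^k\phi^\infty_t(x)$ when $k$ is large. Hence $\psi_t=H\circ\phi_t^\infty\circ H^{-1}$ satisfies
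$$\psi_t(0)=0,\qquad |\psi_t(z)-\psi_t(z')|\le K|z-z'|\quad(t\ge0). \tag{8}$$

Put $r_i=\kappa^{-i}$ for $i\in\mathbb Z$. The nonzero orbits of $\phi^\infty$, and hence those of $\psi$, are labeled by $\xi\in Y$. The orbit $\xi$ crosses $\{|x|=r_j\}$ at $r_j\Theta(A^j\xi)$, and it takes time $\tau(A^j\xi)$ to reach $\{|x|=r_{j+1}\}$.

Let $\sigma_i(\xi)$ be the time that the $\psi$-orbit $\xi$ spends in the $i$-th shell $\{r_{i+1}<4K|z|\le r_i\}$. Since $|x|/L\le|H(x)|\le L|x|$,
$$\Big|\sum_{i=i_1}^{i_2}\sigma_i(\xi)-\sum_{j=i_1}^{i_2}\tau(A^j\xi)\Big|\le C'\qquad\text{for all }\xi\text{ and }i_1\le i_2. \tag{9}$$
Set $\tilde\sigma_i=\sigma_{i-1}+\sigma_i+\sigma_{i+1}$ and $E_i=\int_{\mathbb T}\tilde\sigma_i$. Since $A$ preserves measure, (5) and (9) give
$$\sum_{i=1}^TE_i\le6T+C'. \tag{10}$$
We will construct an orbit that violates (9).

**Step 3: distances between orbits.** Define
$$d_i(\xi,\xi')=\inf\sum_{k=1}^m|z_k-z_k'|.$$
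The infimum is over all finite chains $\xi=\xi_0,\dots,\xi_m=\xi'$ and all points $z_k$ and $z_k'$ on the $\psi$-orbits $\xi_{k-1}$ and $\xi_k$, respectively, with $|z_k|,|z_k'|\ge r_i$. Clearly $d_{i+1}\le d_i$. Moreover,
$$d_i(\xi,\xi')/C'\le r_i|\Theta(A^i\xi)-\Theta(A^i\xi')|\le C'd_i(\xi,\xi'). \tag{11}$$
For the first inequality, use a single link on $H(\{|x|=r_{i-k}\})$, where $k$ is fixed with $\kappa^k\ge L$, and the fact that $\Psi^{-k}$ is Lipschitz. For the second, (7) shows that the projection along orbits from $\{|x|\ge r_i/L\}$ to $\{|x|=r_i\}$ has derivative bounded by $C'$. It is then $C'$-Lipschitz, because two points of its domain are joined there by a path at most three times as long as their distance. In particular, $d_i$ is a distance that induces the topology of $Y$.

With $\eta=1/(8K^2\kappa)$, we claim that
$$d_i(\xi,\xi')<\eta r_i\quad\Longrightarrow\quad\sigma_i(\xi)\le\tilde\sigma_i(\xi'). \tag{12}$$
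Take a chain whose sum is less than $\eta r_i$. Parametrize its orbits $\zeta_k(\cdot)$ successively so that $z_k=\zeta_{k-1}(t_k)$ and $z_k'=\zeta_k(t_k)$. Fix $t$ with $|\zeta_0(t)|\le r_i/(4K)$. We show by induction that
$$|\zeta_k(t)-\zeta_0(t)|\le K\sum_{l\le k}|z_l-z_l'|<\frac{r_{i+1}}{8K}.$$
If this holds for $k-1$, then $|\zeta_{k-1}(t)|\le r_i/(2K)$. By (8), that orbit stays in $\{|z|<r_i\}$ from time $t$ on, so $t_k<t$. Another application of (8) gives the bound for $k$. Consequently, whenever $\zeta_0$ is in shell $i$, the orbit $\zeta_m$ is in shell $i-1$, $i$ or $i+1$. This proves (12).

**Step 4: the stage associated with an index.** Let $\ell_i$ denote length with respect to $d_i$. Let $\omega_i(p)$ be the infimum of $\ell_i$ over $p$-horizontal paths. By Lemma 2, $\omega_i(p)$ is nonincreasing in $p$, and
$$\omega_{i+1}(p)\le\omega_i(p),\qquad \omega_i(p+m)\le2\lambda^{-m}\omega_i(p)\quad(m\ge0). \tag{13}$$

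The infimum of the Euclidean length of $\Theta\circ\gamma$ over $0$-horizontal paths $\gamma$ is positive, because their diameters in $Y$ are bounded below. It is also finite. Indeed, take a segment of length $5$ in the $u$-direction that avoids the cone points. Every uniformly close path is $0$-horizontal, and some of these have smooth images under $\Theta$.

Hence (11) gives $r_i/C'\le\omega_i(i)\le C'r_i$, and we may define
$$c_i=\min\{p\in\mathbb Z:\ \omega_i(p)<r_i\}.$$
From (13),
$$|c_i-i|\le C',\qquad c_{i+m}\le c_i+(1+\varepsilon)m+2\quad(m\ge0). \tag{14}$$
For each $i$, fix a $c_i$-horizontal path $\gamma_i$ with $\ell_i(\gamma_i)<r_i$.

Call an index $k$ *regular* if
$$|c_i-c_k-(i-k)|\le|i-k|/100+2\qquad\text{for all }i\in\mathbb Z. \tag{15}$$
We claim that at most $T/2+C'$ indices in $[1,T]$ are irregular. Put $\varphi(i)=(1+\varepsilon)i-c_i$ and $\bar\varphi(i)=\sup_{j\le i}\varphi(j)$. By (14), $\varphi\le\bar\varphi\le\varphi+2$ and $|\bar\varphi(i)-\varepsilon i|\le C'$. Each irregular $k$ is therefore an endpoint of an interval $I$, with integer ends, on which $\bar\varphi$ increases by more than $8\varepsilon|I|$. Such an interval has length $1\le|I|\le C'$.

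Choose one interval for each irregular $k\in[1,T]$. Extract a subfamily with the same union that covers no point more than twice. Since $\bar\varphi$ is nondecreasing, $8\varepsilon\sum|I|\le2\varepsilon T+C'$. Each $I$ contains at most $2|I|$ integers, and the claim follows.

**Step 5: separating sets.** We construct closed sets $\Gamma_i\subset Y$ with the following two properties. For $l\ge0$, write
$$\mathcal N_i(l)=\{\xi\in\mathbb T:\ Q_{c_i}(\xi,\lambda^{-l})\cap\Gamma_i\ne\emptyset\}.$$

**(a)** If $\xi$ and $\xi'$ lie in a connected set disjoint from $\Gamma_i$, then $\sigma_i(\xi)\le\tilde\sigma_i(\xi')$.

**(b)** If $k$ is regular, then $\operatorname{mes}\mathcal N_i(l)\le C\lambda^{|i-k|/40-l/2}$ for all $i\in\mathbb Z$ and $l\ge0$.

The essential point is that the constant in (b) depends neither on $H$ nor on $N$.

Let $\mathrm{pr}$ send each point of the round sphere $\{|z|=r_i\}$ to its orbit. This map is onto $Y$ and is $1$-Lipschitz for $d_i$. Projecting spherical caps, we cover $Y$ by at most $C$ compact connected sets of $d_i$-diameter at most $\eta r_i/4$.

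Consider two of these sets, $B$ and $B'$, with $d_i(B,B')\ge\eta r_i/4$, and put $F=d_i(B,\cdot)$. For $m\ge0$, let $n_m(\varrho)$ be the number of times that $F\circ\gamma_{i-m}$ takes the value $\varrho$. Since $\ell_i(\gamma_{i-m})\le r_{i-m}=\kappa^mr_i$, facts (F1) and (F2) give
$$\int_0^{\eta r_i/4}\Big(\frac{\mathcal H^1\big((F\circ\mathrm{pr})^{-1}(\varrho)\big)}{r_i}+\sum_{m\ge0}\frac{n_m(\varrho)}{\lambda^{(1+2\varepsilon)m}}\Big)d\varrho\le Cr_i.$$
Choose $\varrho\in(0,\eta r_i/4)$ at which the integrand is at most $C$. By (F4), a component $\Gamma$ of $F^{-1}(\varrho)$ separates $B$ from $B'$. With $\mathcal H^1$ measured in $d_i$, it satisfies
$$\mathcal H^1(\Gamma)\le Cr_i,\qquad \#(\Gamma\cap\gamma_{i-m})\le C\lambda^{(1+2\varepsilon)m}\quad(m\ge0). \tag{16}$$
Let $\Gamma_i$ be the union of these at most $C$ sets $\Gamma$, one for each such pair $B,B'$. A connected set disjoint from $\Gamma_i$ has $d_i$-diameter at most $3\eta r_i/4$. So (12) gives (a).

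For (b), it suffices to treat integers $l\ge2$ and a single set $\Gamma$. Put $r=\lambda^{-l}$, $D=|i-k|$ and $m=\lceil(l+6+D/50)/0.99\rceil$. By (15),
$$c_{i+m}\ge c_i+l+2,\qquad c_{i-m}\le c_i-l-2. \tag{17}$$
Choose a maximal subset of $\Gamma$ whose points are more than $4r$ apart in $(Y,e_{c_i})$, and let $J$ be its cardinality. At most four of these points lie within $2r$ of a cone point. Around the others, the closed balls of radius $r$ are disjoint embedded squares. If $J\ge2$, then by (F3) each such square contains a simple arc of $\Gamma$ joining its center to its boundary. Since $\lambda>4$, this arc is $(c_i+l+1)$-horizontal or $(c_i-l-1)$-vertical.

- A horizontal arc has $\ell_i\ge\ell_{i+m}\ge r_{i+m}$, by (17) and the definition of $c_{i+m}$. By (16), there are at most $C\kappa^m$ such arcs.
- A vertical arc meets $\gamma_{i-m}$, by (17) and Lemma 2. By (16), there are at most $C\lambda^{(1+2\varepsilon)m}$ such arcs.

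Thus $J\le C\lambda^{(1+2\varepsilon)m}$. The $r$-neighborhood of $\Gamma$ is covered by $J$ balls of radius $5r$, so its measure is at most $C\lambda^{(1+2\varepsilon)m-2l}$. Since $(1+2\varepsilon)m\le3l/2+D/40+8$, property (b) follows.

**Step 6: inserting one delay.** Let $k$ be regular. Call $i$ *near* $k$ if $|i-k|\le12N$. Let $\nu_k$ be the normalized Lebesgue measure on $S_k=A^{-c_k}S$. It is invariant under translations by $G$.

The set $\mathcal F_i=A^{-c_i}[-\frac1{2M},\frac1{2M})^2$, with the square taken in the standard coordinates, is a fundamental domain for $G$. It lies in $Q_{c_i}(0,\lambda^{-N})$. If $\xi'$ has law $\nu_k$ and $w$ is independent and uniform on $\mathcal F_i$, then $\xi'+w$ is uniform on $\mathbb T$. Let $\bar\sigma_i(\xi')$ be the mean of $\tilde\sigma_i$ over $\xi'+\mathcal F_i$. For $i$ near $k$, we obtain with the help of (b)
$$\int\bar\sigma_i\,d\nu_k=E_i,\qquad \nu_k(\mathcal N_i(N))\le\operatorname{mes}\mathcal N_i(N-1)\le C\lambda^{-N/5}.$$
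Given a constant $C_1$, call $\xi'\in S_k$ *good* if
$$\xi'\notin\mathcal N_i(N)\ \text{ for all $i$ near $k$},\qquad \sum_{i\text{ near }k}\bar\sigma_i(\xi')\le C_1\sum_{i\text{ near }k}E_i. \tag{18}$$
The points that are not good have $\nu_k$-measure at most $\eta_1=CN\lambda^{-N/5}+1/C_1$.

Apply part 3 of Lemma 2, with $m=2N$, to a $\lambda^{-2N}$-net of $(\mathbb T,e_0)$, and then apply $A^{-c_k}$. This gives a set $\mathcal W_k$ of at most $C\lambda^{4N}$ points that is $2\lambda^{-2N}$-dense for $e_{c_k}$ and satisfies
$$e_p(w,0)\le2\lambda^{2N-|p-c_k|}\qquad(w\in\mathcal W_k,\ p\in\mathbb Z). \tag{19}$$
For every $\xi$, the set $\xi+\mathcal W_k$ has at least $M^2$ points in $S_k$, since it meets each component. By Fubini's theorem, the set of $\xi$ for which none of these points is good has measure at most
$$\eta_1\operatorname{mes}(S)\,\#\mathcal W_k/M^2\le C\eta_1.$$
Fix $C_1$, independently of $N$, so that this is at most $1/4$ for all large $N$.

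Say that $k$ is *admissible* for $\xi$ if $\xi+w_k$ is a good point of $S_k$ for some $w_k\in\mathcal W_k$, and
$$\xi\notin\mathcal N_i(|i-k|/2)\qquad\text{for all $i$ not near $k$}. \tag{20}$$
By (b), condition (20) fails on a set of measure at most $C\sum_{D>12N}\lambda^{-D/5}$, which is below $1/4$ for large $N$. So each regular $k$ is admissible on a set of measure at least $1/2$.

**Step 7: inserting many delays.** Let $T$ be large. By Step 4, the interval $[T/8,7T/8]$ contains at least $T/5$ regular indices. Select at least $T/(125N)$ of them, pairwise more than $24N$ apart.

By Step 6, the set of $\xi$ for which at least a quarter of the selected indices are admissible has measure at least $1/3$. By Markov's inequality, it contains a point $\xi$ with
$$\sum_{i=1}^T\tilde\sigma_i(\xi)\le4\sum_{i=1}^TE_i.$$
Let $\mathcal K$ be the set of selected indices admissible for this $\xi$. Then $\#\mathcal K\ge T/(500N)$. Put
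$$\xi^*=\xi+\sum_{k\in\mathcal K}w_k.$$

Fix $i$. If $k\in\mathcal K$ and $D=|i-k|>12N$, then (15) and (19) give
$$e_{c_i}(w_k,0)\le2\lambda^{2N+2-0.99D}\le2\lambda^{2-0.8D}.$$
Let $D_i$ be the smallest such $D$. For large $N$, summation yields
$$\sum_{k\in\mathcal K,\ |i-k|>12N}e_{c_i}(w_k,0)\le\lambda^{-D_i/2}\le\lambda^{-6N}. \tag{21}$$
There are two cases.

- If $i$ is near no element of $\mathcal K$, then $\xi^*\in Q_{c_i}(\xi,\lambda^{-D_i/2})$. This ball avoids $\Gamma_i$ by (20), so (a) gives $\sigma_i(\xi^*)\le\tilde\sigma_i(\xi)$.
- Otherwise $i$ is near exactly one $k\in\mathcal K$. The ball $Q_{c_i}(\xi+w_k,\lambda^{-N})$ contains both $\xi^*$ and $\xi+w_k+\mathcal F_i$, and it avoids $\Gamma_i$ by (18). So (a) gives $\sigma_i(\xi^*)\le\bar\sigma_i(\xi+w_k)$.

Summing over $i$ and using (18) and (10), we find
$$\sum_{i=1}^T\sigma_i(\xi^*)\le6(4+C_1)T+C'.$$

On the other hand, (21) with $i=k$ shows that $A^{c_k}\xi^*\in S^+$ for each $k\in\mathcal K$. The integers $c_k$ are distinct by (15), and they lie in $[1,T]$ by (14). Hence (5) gives
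$$\sum_{j=1}^T\tau(A^j\xi^*)\ge N^2\,\#\mathcal K\ge NT/500.$$
Letting $T\to\infty$ in (9), we obtain $N\le3000(4+C_1)$. Every largeness condition imposed on $N$ depends only on $K$, so $N$ can be fixed in advance to violate this inequality. Thus no $h$ satisfies (3). ∎

**Remark 1.** Step 5 is a length–area argument. Attaching a stage $c_i$ to a geometry is analogous to the balance time of Masur and Minsky [19]. The gluing in Steps 6 and 7 is a form of Bowen's specification property [20].

**Corollary 1.** *Consider the system given by Theorem 1 for $K=2$.*

1. *No uniform change of coordinates makes its flow nonexpansive in any norm.*
2. *It has a smooth metric $P$, with bounded derivative, that satisfies (2). No smooth metric satisfying (2) has zero curvature.*

*Proof.* 1) By John's theorem, every norm on $\mathbb R^3$ satisfies $|Bz|\le\|z\|\le\sqrt3\,|Bz|$ for some invertible matrix $B$. If $h$ made the flow nonexpansive for $\|\cdot\|$, then $Bh$ would satisfy (3) with $K=\sqrt3$.

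2) Choose $t_1$ with $\bar Ke^{-\alpha t_1}\le1/2$, and put $P=\int_0^{t_1}D\phi_t^\top D\phi_t\,dt$. Assumption 1 gives the bounds on $P$ and on its derivative, and
$$\dot V=|D\phi_{t_1}\delta x|^2-|\delta x|^2\le-\tfrac34|\delta x|^2.$$
Any smooth metric satisfying (2) is complete. If its curvature vanished, the Killing–Hopf theorem would give a diffeomorphism $h$ of $\mathbb R^3$ with $P=Dh^\top Dh$. This $h$ would be bi-Lipschitz and would make the flow nonexpansive, contrary to part 1. ∎

**Remark 2.** A uniformly bounded metric of the form $\sum_lp_l(z_l)\,\delta z_l^2$ becomes Euclidean in the variables $\int\sqrt{p_l}$. Hence, in no bi-Lipschitz $\mathcal C^2$ coordinates can this system be certified by adding the metrics of first-order subsystems, as is done in the example of [8].

In the next theorem, the implication 1 ⇒ 2 is known [21]. The norm used for 3 ⇒ 1 is the standard one for linear differential inclusions [22].

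**Theorem 2.** *For each $n$ there is a smooth $g:\mathbb R\to\mathbb R^n$, with $g(0)=0$ and $|g'|\le1$, such that the following are equivalent for every $\mathcal C^1$ field $f_1$ on $\mathbb R^n$.*

1. *The field $f_1$ is contracting in some norm.*
2. *For every $\mathcal C^1$ field $f_2$ contracting in some norm and all globally Lipschitz $g_1,g_2$, the interconnection (4) is globally IES whenever $\rho_1\rho_2$ is sufficiently small.*
3. *For some $\rho>0$, the following cascade is globally IES:*
$$\dot x=f_1(x)+\rho g(y),\qquad\dot y=-y. \tag{22}$$

*Proof.* Enumerate the pairs $(T_k,p_k)$, where $T_k\in\mathbb N$ and $p_k$ is a vector polynomial with rational coefficients. Let $\tilde p_k$ be smooth, compactly supported, and equal to $p_k$ on $[0,T_k]$. Put $g(y)=\sum_k\tilde p_k(\ln(R_k/y))$ for $y>0$, and $g(y)=0$ otherwise. If $R_k$ grows fast enough, the supports are disjoint, lie in $[1,\infty)$ and tend to infinity, and $|g'|\le1$. Along the solution $y=R_ke^{-t}$, we have $g(y(t))=p_k(t)$ on $[0,T_k]$.

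1 ⇒ 2. Let $\alpha_1,\alpha_2$ be the contraction rates, and let $l_1,l_2$ be Lipschitz constants of $g_1,g_2$ in the two norms. If $\rho_1\rho_2l_1l_2<\alpha_1\alpha_2$, choose $c>0$ with $\rho_1l_1<c\alpha_2$ and $c\rho_2l_2<\alpha_1$. Then $\|x-x'\|+c\|y-y'\|$ decays exponentially.

2 ⇒ 3. Take $f_2(y)=-y$, $g_1=g$ and $g_2=0$.

3 ⇒ 1. Let $\bar K,\alpha$ be IES constants of (22). Along solutions of $\dot x=f_1(x)+\rho p_k(t)$ on $[0,T_k]$, the transition matrix of $\dot{\delta x}=J_{f_1}(x(t))\delta x$ from $0$ to $t$ has norm at most $\bar Ke^{-\alpha t}$. On a compact interval, every $\mathcal C^1$ curve solves $\dot x=f_1(x)+u(t)$ for a continuous $u$, and $u$ is a uniform limit of such inputs $\rho p_k$. The bound therefore holds along every $\mathcal C^1$ curve. By bounded almost everywhere approximation, it holds along every piecewise constant curve. Hence
$$\|w\|=\sup\ e^{\alpha(t_1+\dots+t_m)}\big|e^{t_mJ_{f_1}(x_m)}\cdots e^{t_1J_{f_1}(x_1)}w\big|,$$
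with the supremum over all $m$, $t_j\ge0$ and $x_j\in\mathbb R^n$, is a norm between $|w|$ and $\bar K|w|$. By construction, $\|e^{tJ_{f_1}(x)}w\|\le e^{-\alpha t}\|w\|$. So the matrix measure of $J_{f_1}(x)$ is at most $-\alpha$. ∎

**Corollary 2.** *Write the system of Corollary 1 in any bi-Lipschitz $\mathcal C^2$ coordinates, and call the resulting field $f_1$. Then $f_1$ is globally IES, but the cascade (22) is not globally IES for any $\rho>0$.*

*Proof.* Bi-Lipschitz coordinates preserve global IES. Apply Corollary 1 and Theorem 2. ∎

## V. Example

If the Jacobian may be unbounded, there is a simpler obstruction for the Euclidean norm, already for two coupled scalar systems. Consider
$$\dot x=-x-xy^2(3x^2+y^2),\qquad \dot y=-y-x^2y(x^2+3y^2). \tag{23}$$

First we check that (23) is globally IES. Away from the origin, put $r=\sqrt{x^2+y^2}$, $a=(x^2-y^2)/r$ and $b=2xy/r$. Then $a^2+b^2=r^2$, and the differential of $(x,y)\mapsto(a,b)$ has singular values $1$ and $2$. A direct computation gives
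$$\dot a=-a,\qquad\dot b=-(1+r^4)b,$$
with displacement dynamics
$$\dot{\delta a}=-\delta a,\qquad\dot{\delta b}=-(1+r^4+4r^2b^2)\,\delta b-4r^2ab\,\delta a.$$
Since $|4r^2ab|\le2r^4$, the quantity $\max(2|\delta a|,|\delta b|)$ decays at least as fast as $e^{-t}$. This proves global IES.

Now suppose that a uniform change of coordinates $h$ satisfies (3) with $K=1$. The maps $R^{-1}\phi_{1/R}(R\,\cdot)$ are uniformly Lipschitz and fix the origin. Along a sequence $R\to\infty$, they converge locally uniformly to a map $\Phi$, while $h(R\,\cdot)/R$ converges to $H$ as in Lemma 1.

Let $\mathcal X$ be the union of the two axes. On $\mathcal X$ the flow is multiplication by $e^{-t}$, so $\Phi$ fixes $\mathcal X$ pointwise. Also, $\frac d{dt}|b|\le-|b|^5$ gives $|b(t)|\le(4t)^{-1/4}$, so $\Phi$ takes its values in $\mathcal X$. Thus $H\circ\Phi\circ H^{-1}$ is a Euclidean nonexpansive map with fixed-point set $H(\mathcal X)$, and this set must be convex. However, removing one point from $H(\mathcal X)$ leaves four components, which is impossible for a convex set. Hence no uniform change of coordinates makes (23) nonexpansive in the Euclidean norm.

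## VI. Conclusion

For smooth, autonomous, globally Lipschitz systems on $\mathbb R^3$, contraction in a state-dependent metric is strictly more general than contraction in a norm, even up to uniform changes of coordinates. The smallest overshoot that such coordinates can achieve is unbounded over this class. For the systems constructed here, no bi-Lipschitz $\mathcal C^2$ change of variables extends the small-gain theorem of [8] to global IES.

Theorem 1 concerns time-invariant coordinates in the same dimension, and its proof uses the two-dimensionality of the space of orbits. It does not address time-dependent coordinates, embeddings in larger state spaces, or globally Lipschitz systems in dimension two or in dimensions above three.
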